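\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nesterov-Rate Acceleration of EM and MM Algorithms without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majorization-minimization (MM) algorithms are mostly applied to nonconvex problems, and they are slowest when their fixed point is singular or nearly so. The local theory of quasi-Newton accelerators excludes singular fixed points, and Nesterov's theory requires convexity. We show that convexity can be replaced by subanalyticity, a property shared by analytic likelihoods and by the usual penalties and constraints. We give an accelerator that calls only the MM map, stores a few vectors, and needs no problem constants. On bounded runs its objective error after $k$ calls is almost surely $O(k^{-2}\log^6k)$, even if the objective and the map are discontinuous. At a local minimum the error is $o(k^{-2})$ and the iterates converge. At an isolated degenerate minimum the {\L}ojasiewicz rate of the MM algorithm is squared, up to a factor $k^{o(1)}$. A nonasymptotic bound holds uniformly over the data sets of a model. The proofs rest on a Lipschitz form of the {\L}ojasiewicz gradient inequality, which supplies the vector field that convexity would otherwise provide.
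\end{abstract}

\section{Introduction}

Many statistical estimators minimize an objective $f$ that is hard to attack directly. The MM principle replaces this task by a sequence of easier ones, and so defines an algorithm map $F$ whose iterates $x_{k+1}=F(x_k)$ drive $f$ downhill. The EM algorithm is the best known instance. Such algorithms are simple and stable, but they can be very slow. Their convergence factor is often close to one, and in singular models such as overfitted mixtures convergence is sublinear (Dwivedi et al., 2020).

Jamshidian and Jennrich (1997) divide the remedies into two groups. \emph{Hybrid} accelerators work with the objective and its derivatives, while \emph{pure} accelerators use only $F$. Agarwal and Xu (2022) seek a pure accelerator for an arbitrary MM algorithm, with convergence guarantees and modest storage. They apply a Broyden update to the residual $G(x)=F(x)-x$ and prove local linear convergence when $G$ is differentiable and its Jacobian is nonsingular at the solution. This leaves out singular models, ridges of solutions, and maps that threshold or project. It also leaves open whether one can guarantee an improvement over the MM algorithm in these cases.

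Momentum is the natural candidate. On convex problems it improves the error of gradient descent from $O(1/k)$ to $O(1/k^2)$ (Nesterov, 1983), and it is used to good effect with nonconvex MM algorithms (Keys et al., 2019). However, the general nonconvex theory gives momentum methods only the rates it gives to the unaccelerated algorithm.

This paper proves that a pure momentum scheme attains Nesterov's rate without convexity. The main assumption is that the problem is subanalytic, as in the standard convergence theory for nonconvex MM. We assume nothing about the Jacobian at the limit or the shape of the solution set, and the accelerator need not know the curvature of the surrogates. The key step is geometric. Nesterov's analysis uses convexity through the inequality $\ip{\nabla f(x)}{x-x^\ast}\ge f(x)-f^\ast$. We show that near any level $f^\ast$ of a subanalytic function, the same inequality holds above that level with $x-x^\ast$ replaced by a \emph{Lipschitz} vector field, and that this is enough for acceleration.

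Section 2 reviews the setting and earlier work. Section 3 derives the method and states its guarantees. Section 4 checks the assumptions on examples, and a discussion follows. All proofs are in the Appendix.

\section{Background: MM, {\L}ojasiewicz Rates, and Acceleration}

Let $\Omega\subset\R^p$ be open. A surrogate for $f$ satisfies $g(x\mid y)\ge f(x)$ and $g(y\mid y)=f(y)$. The MM map selects
\[
F(y)\in\operatorname*{argmin}_{x\in\Omega}g(x\mid y),\qquad G(y)=F(y)-y .
\]
We call $y$ the \emph{anchor}. A point $x$ is \emph{stationary} if it minimizes $g(\cdot\mid x)$. Constraints are included by letting $f$ take the value $+\infty$.

The usual route to convergence is the {\L}ojasiewicz inequality $\|\nabla f\|\ge c|f-f^\ast|^\theta$ and its nonsmooth versions. For subanalytic $f$ it holds with some $\theta<1$. When $\theta>1/2$ it gives
\begin{equation}\label{eq:KL}
f(x_k)-f^\ast=O\big(k^{-1/(2\theta-1)}\big);
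\end{equation}
see Attouch and Bolte (2009) and Bolte and Pauwels (2016). At an isolated minimum where $f$ grows like $\|x-x^\ast\|^m$, the exponent is $m/(m-2)$. It cannot be improved, as a gradient step on $x^m$ shows, and it tends to one as $m$ grows.

\subsection{Existing acceleration results}

The pure accelerators of Varadhan and Roland (2008), Zhou et al.\ (2011) and Agarwal and Xu (2022) are built on a linear model of $G$. Wang (2026) likewise tunes momentum for EM to its local spectrum. Inertial methods for general nonconvex problems are analyzed by Ochs (2018), Hien et al.\ (2021) and Maulen-Soto et al.\ (2024), among others. This literature proves convergence and rates of the form \eqref{eq:KL}.

Accelerated rates are known under additional geometry. For convex $f$ with growth of order $m$, restarted momentum achieves the exponent $2m/(m-2)$ (Roulet and d'Aspremont, 2020). Convexity can be weakened to quasar-convexity (Hinder et al., 2020; Wang and Wibisono, 2023), or to aiming and Polyak--{\L}ojasiewicz conditions near a smooth manifold of minimizers (Gupta and Wojtowytsch, 2025; Kassing and Weissmann, 2024). These results use gradients in a fixed metric. An MM step uses a metric that moves with the anchor, a difficulty that Polson and Sokolov (2026) leave open for their accelerated EM scheme.

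For smooth nonconvex $f$, one can find $\epsilon$-stationary points with $O(\epsilon^{-7/4})$ gradients, or about $\epsilon^{-5/3}$ given more smoothness (Carmon et al., 2017; Li and Lin, 2022). These exponents are optimal among dimension-free bounds (Zhou, 2026). Combined with the {\L}ojasiewicz inequality, they give exponents in \eqref{eq:KL} that tend to $4/3$ and $3/2$ as $\theta\to1$. Faster asymptotic rates are available from higher derivatives, or from special structure such as the quartic ravines of Davis et al.\ (2024). We know of no earlier $O(1/k^2)$ guarantee for a momentum method on all analytic objectives, or on nonsmooth semialgebraic ones.

\section{A randomly extrapolated MM algorithm}

\paragraph{Illustrative example.}
Consider $f(x)=(x_2-x_1^2)^2+x_1^{10}$, whose minimum at the origin lies in a curved ravine. Along the curve $x_2=\frac32x_1^2$ we have $\ip{\nabla f(x)}{x}=-\frac12x_1^4+10x_1^{10}$, which is negative near the origin. Thus $f$ is not quasar-convex on any neighborhood of its minimizer. Yet the field $X(x)=(x_1/4,\,x_2/2)$ satisfies
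\[
\ip{\nabla f(x)}{X(x)}=(x_2-x_1^2)^2+\tfrac52x_1^{10}\ge f(x).
\]
This field follows the ravine, and it is Lipschitz. Theorem \ref{th:field} shows that such fields always exist, although they are rarely this explicit.

\paragraph{Deriving the method.}
To see why a Lipschitz field helps, consider the damped motion $\dot x=w$, $\dot w=-\nabla f(x)-\gamma w$. Suppose $X$ is $L$-Lipschitz with $\ip{\nabla f}{X}\ge f-f^\ast$, and let $V=f-f^\ast+\frac12\|w+\lambda X(x)\|^2$. If $\lambda$ is small compared with $\gamma/L$, differentiation gives
\[
\dot V\le-\lambda(f-f^\ast)-\tfrac{\gamma}{4}\|w\|^2+C\gamma\lambda^2\|X\|^2 .
\]
So $V$ decays at rate $\lambda$ until it is of order $\gamma\lambda\|X\|^2$. Taking $\gamma$ and $\lambda$ slightly larger than $1/k$ suggests an error near $1/k^2$. The field enters only the analysis and is never computed.

Two obstacles separate this calculation from an algorithm. First, without convexity a discrete momentum step can gain energy by jumping over a feature of $f$. We avoid this by extrapolating a random distance. For a Lipschitz function $\phi$ and $s$ uniform on $(0,1)$,
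\[
E[\phi(s)-\phi(0)]=E[(1-s)\phi'(s)],
\]
so one evaluation, weighted by $1-s$, accounts on average for the whole segment. Second, $G$ acts as a negative gradient only in an unknown metric that varies with position. We impose a speed limit, so that the metric changes more slowly than friction removes energy.

The resulting method runs in epochs $j=1,2,\dots$, starting from a point $x$ with $f(x)<\infty$. Epoch $j$ uses
\[
n=2^j,\qquad \rho=j^2/n,\qquad \gamma=\min\{1,\,j^3/n\},
\]
and has two phases.
\begin{enumerate}
\item \emph{Momentum phase.} Set $w=0$. Then, $n$ times, draw $s$ uniformly from $(0,1)$ and update $(x,w)$ to $(x^+,w^+)$, where
\begin{equation}\label{eq:step}
\begin{aligned}
y&=x+sw, & x^+&=F(y),\\
z&=w+\tfrac12(1-s)(x^+-y), & w^+&=\min\{1-\gamma,\ \rho/\|z\|\}\,z .
\end{aligned}
\end{equation}
If $x+sw\notin\Omega$, use $y=x$.
\item \emph{Plain phase.} Take $n$ ordinary MM steps.
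\end{enumerate}
Each step costs one evaluation of $F$ and $O(p)$ further operations. We write $x_k$ for the output of the $k$th evaluation and $y_k$ for its anchor. The plain phase preserves linear convergence at nondegenerate minima.

\paragraph{Relation to existing methods.}
Random extrapolation comes from the continuized method of Even et al.\ (2021). Cutkosky et al.\ (2023) combine a random evaluation point with clipped momentum for nonsmooth nonconvex problems. Our treatment of nonsmooth objectives uses the proximal view of EM (Chr\'etien and Hero, 2000) and an envelope function as in Themelis et al.\ (2018). Vector fields adapted to an analytic potential appear in the work of Palamodov (1995) on instability in mechanics, and Lipschitz fields adapted to singular sets are central to Mostowski (1985) and Parusi\'nski (1994). What is new here is Theorem \ref{th:field} and the rates that follow from it.

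\subsection{A monotone variant}

Practical accelerators often consult the objective as a safeguard. In the \emph{monotone variant}, each epoch starts from the point with the smallest objective value found so far. This needs values of $f$ but no derivatives. All results below hold for both versions.

\subsection{Convergence}

We cover smooth problems (S) and penalized or constrained problems (P).

\begin{ass}\label{A1}
(A1) The map $F:\Omega\to\Omega$ is Borel and sends compact sets into compact subsets of $\Omega$. One of the following holds.
\begin{itemize}
\item[(S)] $\Omega$ is convex, $\nabla f$ is locally Lipschitz, and $d_x^2g(x\mid y)$ is positive definite and locally Lipschitz in $(x,y)$.
\item[(P)] $f:\Omega\to(-\infty,\infty]$ is proper and lower semicontinuous, and $g(x\mid y)=f(x)+D(x,y)$. Here $D$ is $C^3$, vanishes on the diagonal and is positive off it, and $d_x^2D(y,y)$ is positive definite.
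\end{itemize}
\end{ass}

\begin{ass}\label{A2}
(A2) The graph of $f$, and in case (P) the graph of $D$, is subanalytic.
\end{ass}

Analytic functions, semialgebraic functions, and sums of one of each satisfy A2. To treat both cases at once, define a merit function $e$, a slope $q$ and a metric $B$ by
\[
\begin{array}{llll}
\text{(S)} & e(y)=f(y), & q(y)=\nabla f(y), & B(y)=d_x^2g(y\mid y),\\[2pt]
\text{(P)} & e(y)=g(F(y)\mid y), & q(y)=\nabla_yD(F(y),y), & B(y)=d_x^2D(y,y).
\end{array}
\]
Write $\|v\|_y^2=v^TB(y)v$ and $t_+=\max\{t,0\}$. A \emph{block} is a finite union of closed cubes with rational vertices contained in $\Omega$. There are countably many blocks.

\begin{lemma}\label{lem:merit}
Under A1, $e\le f$, and $e$ and $B$ are locally Lipschitz. For each block $K$ there are $c,C,r_0>0$ with the following properties. On $K$, $B$ is $C$-Lipschitz, $cI\preceq B\preceq CI$, and $\|G\|\le C$. For $y\in K$ and $\|x-y\|\le r_0$, with $G=G(y)$ and $q=q(y)$,
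\begin{align}
f(F(y))&\le e(y)-\max\big\{c\|G\|^2,\ \tfrac12\|G\|_y^2-C\|G\|^3\big\},\label{M1}\\
e(x)&\le e(y)+\ip{q}{x-y}+C\|x-y\|^2,\label{M2}\\
\|q+B(y)G\|&\le C\|G\|^2,\qquad \|q\|\le C\|G\|,\label{M3}\\
e(y)&\le f(x)+\ip{q}{y-x}_++C\|x-y\|^2.\label{M4}
\end{align}
Under A2, $e$ is subanalytic.
\end{lemma}

For bounds that are uniform over data sets we need a version of A2 for families.

\begin{ass}\label{A3}
(A3) A family of MM algorithms satisfying A1 on $\Omega$ is indexed by $a$ in a compact subanalytic set $\mathcal A$. For each block $K$, the function $(a,y)\mapsto e_a(y)$ is bounded and subanalytic on $\mathcal A\times K$, and the constants of Lemma \ref{lem:merit} can be chosen independently of $a$.
\end{ass}

Let $\partial^+e(y)$ be the set of vectors $q$ such that $e(x)\le e(y)+\ip{q}{x-y}+o(\|x-y\|)$ as $x\to y$. By \eqref{M2} it contains $q(y)$.

\begin{theorem}[Lipschitz {\L}ojasiewicz inequality]\label{th:field}
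Let $K$ be a block.
\begin{itemize}
\item[(i)] Let $e$ be continuous and subanalytic on $\Omega$, let $t\in\R$, and let $x^\circ\in K$. There are $L\ge1$ and $\kappa,\delta_0>0$ such that for each $\delta\in(0,\delta_0]$ there is an $L$-Lipschitz field $X:K\to\R^p$ with $\|X\|\le\delta^\kappa$, $X(x^\circ)=0$, and
\[
\ip{q}{X(y)}\ge\min\{e(y)-t,\ L(e(y)-t)\}\quad\text{whenever } |e(y)-t|\le\delta,\ q\in\partial^+e(y).
\]
\item[(ii)] Under A3 there is $L\ge1$ with the following property. For each $a\in\mathcal A$ and $\epsilon\in(0,1)$ there is a set $\Sigma$ of at most $L$ real numbers such that, whenever $d=\min\{1,\operatorname{dist}(t,\Sigma)\}\ge\epsilon$, some $L$-Lipschitz field $X:K\to\R^p$ with $\|X\|\le L$ satisfies
\[
\ip{q}{X(y)}\ge d\quad\text{whenever } |e_a(y)-t|\le d/L,\ q\in\partial^+e_a(y).
\]
\end{itemize}
\end{theorem}

Taking $\delta=e(y)-t>0$ in part (i) gives $\|q\|\ge\delta^{1-\kappa}$, which is the classical inequality. That inequality provides a good direction at each point separately. Theorem \ref{th:field} says that these directions can be chosen to vary in a Lipschitz way, with a constant that does not depend on $\delta$.

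We call a run \emph{bounded} if its iterates stay in a compact subset of $\Omega$. Every run is bounded if $\Omega=\R^p$, $f$ is coercive, and $g(x\mid y)\le f(x)+C\|x-y\|^2$. Indeed, a step then raises $f$ by at most $C\rho^2$, and these amounts are summable.

\begin{theorem}\label{th:rate}
Let A1 and A2 hold. Almost surely, if the run is bounded, then $f(x_k)$ converges to a limit $f^\ast$, every cluster point is stationary with value $f^\ast$, and
\[
|f(x_k)-f^\ast|=O\Big(\frac{\log^6k}{k^2}\Big),\qquad \min_{i\le k}\|G(y_i)\|^2=O\Big(\frac{\log^6k}{k^3}\Big).
\]
\end{theorem}

Up to logarithms, these are the rates of Nesterov's method on smooth convex functions (Nesterov, 1983; Shi et al., 2022). The theorem allows the limit to be a saddle point. The next result removes the logarithms when the limit value is approached from above.

\begin{theorem}\label{th:sharp}
Let A1 and A2 hold. Consider bounded runs with $f(x_k)\ge f^\ast$ for all large $k$. These include all bounded runs of the monotone variant, and all bounded runs whose cluster points are local minimizers. Almost surely on such runs:
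\begin{itemize}
\item[(i)] $x_k$ converges to a stationary point $x^\ast$, and $f(x_k)-f^\ast=O(k^{-2-\epsilon})$ for some $\epsilon>0$.
\item[(ii)] If $f(x)\ge f^\ast+c\|x-x^\ast\|^m$ near $x^\ast$ for some $c>0$ and $m>2$, then
\[
f(x_k)-f^\ast=O(k^{-b})\qquad\text{for every } b<\frac{2m}{m-2}.
\]
\item[(iii)] If this growth condition holds with $m=2$, then $f(x_k)-f^\ast=O(r^k)$ for some $r<1$.
\end{itemize}
\end{theorem}

Every strict local minimum of a lower semicontinuous subanalytic function has growth of some order $m$. Part (ii) doubles the exponent in \eqref{eq:KL} and matches the exponent known for convex functions.

In practice a data set is more often nearly singular than exactly singular. The last theorem covers this situation with a bound that is not asymptotic and does not depend on the data.

\begin{theorem}\label{th:uniform}
Let A3 hold, and let $K_0\subset\Omega$ be compact. There is a constant $C$ such that for every $a\in\mathcal A$, every $j\ge C$ and every starting point of epoch $j$, the following holds with probability at least $1-2^{-j}$. Either the momentum phase of that epoch visits a point outside $K_0$, or one of its anchors satisfies
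\[
\|G(y)\|^2\le Cj^8/n^3 .
\]
\end{theorem}

Thus, on runs that stay in $K_0$, a residual of size $\epsilon$ is reached with high probability after $O(\epsilon^{-2/3}\log^{8/3}(1/\epsilon))$ evaluations, uniformly over the family. The plain MM algorithm can need order $\epsilon^{-1}$ evaluations under A3. For instance, take $f_a(x)=ax^2/2$ and $F_a(x)=(1-a)x$ with $a\in[0,1]$, start at $1$, and let $a=2\epsilon$.

\section{Examples}

This section checks the assumptions in two standard settings. We report no numerical experiments.

\subsection{Landweber's method with nonconvex penalties}

Let $f=h+P$ be coercive on $\R^p$. Suppose $h$ is analytic with $\|d^2h\|\le M$, and $P$ is proper, lower semicontinuous and semialgebraic. Least squares, logistic and Cauchy losses qualify. So do the $\ell_0$, SCAD and MCP penalties, and constraints on sparsity, rank or orthogonality. For $M'>M$, take
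\[
g(x\mid y)=h(y)+\ip{\nabla h(y)}{x-y}+\tfrac{M'}2\|x-y\|^2+P(x).
\]
The gap $D$ is analytic and lies between $\frac12(M'-M)\|x-y\|^2$ and $\frac12(M'+M)\|x-y\|^2$. Hence case (P) and A2 hold, and every run is bounded. Theorems \ref{th:rate} and \ref{th:sharp} therefore apply to iterative hard thresholding and to projected gradient methods for low-rank estimation, whose algorithm maps are discontinuous. No restricted isometry or strict complementarity condition is needed.

\subsection{EM in exponential families}

Suppose the complete data follow a regular exponential family of minimal dimension, with natural parameter $x$ and cumulant function $\Lambda$. Up to a term depending only on $y$, the EM surrogate is $\Lambda(x)-\ip{x}{T(y)}$, where $T(y)$ is the conditional mean of the sufficient statistic. Its Hessian $d^2\Lambda$ is positive definite, and the observed log-likelihood is analytic. If the M step is always attained in the open parameter space, then case (S) and A2 hold. The observed information may be singular.

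For a concrete singular case, fit $\frac12N(x,1)+\frac12N(-x,1)$ to a real sample $z_1,\dots,z_N$ with mean square one. Up to a constant,
\[
f(x)=\frac{x^2}2-\frac1N\sum_i\log\cosh(xz_i)=\frac{x^4}{12N}\sum_iz_i^4+O(x^6).
\]
The error of EM is of order $k^{-2}$. Theorem \ref{th:sharp} gives $k^{-4+o(1)}$.

\section{Conclusion}

Under the tameness assumption already used to prove that nonconvex MM algorithms converge, they can also be accelerated to Nesterov's rate. The accelerator needs only the algorithm map and a few vectors of storage. Its guarantees cover singular, nonisolated and nonsmooth problems, which lie outside the local theory of quasi-Newton acceleration.

The results have limits. Their constants are not explicit and may grow quickly with the dimension; some such dependence is unavoidable, given the lower bounds of Carmon et al.\ (2020). At a nonisolated minimum we prove an exponent greater than two, but we do not prove that it is twice the exponent in \eqref{eq:KL}. At a smooth nonsingular fixed point we prove only linear convergence, and a secant method may well be preferable there. Finally, the schedule for $\rho$ and $\gamma$ was chosen to simplify the proofs, and its practical tuning remains to be studied.

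\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Agarwal, M. and Xu, J. (2022). Quasi-Newton acceleration of EM and MM algorithms via Broyden's method. arXiv:2201.05935.

Attouch, H. and Bolte, J. (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116.

Bolte, J. and Pauwels, E. (2016). Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. \emph{Math. Oper. Res.} 41.

Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. (2017). ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. \emph{ICML}.

Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. (2020). Lower bounds for finding stationary points I. \emph{Math. Program.} 184.

Chr\'etien, S. and Hero, A. (2000). Kullback proximal algorithms for maximum-likelihood estimation. \emph{IEEE Trans. Inform. Theory} 46.

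Cutkosky, A., Mehta, H. and Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}.

Davis, D., Drusvyatskiy, D. and Jiang, L. (2024). Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M., Jordan, M. and Yu, B. (2020). Singularity, misspecification and the convergence rate of EM. \emph{Ann. Statist.} 48.

Even, M. et al.\ (2021). A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. \emph{NeurIPS}.

Fefferman, C. and Shvartsman, P. (2018). Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.} 28.

Gupta, K. and Wojtowytsch, S. (2025). Nesterov acceleration in benignly non-convex landscapes. \emph{ICLR}.

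Hien, L., Phan, D., Gillis, N., Ahookhosh, M. and Patrinos, P. (2021). Block alternating Bregman majorization minimization with extrapolation. arXiv:2107.04395.

Hinder, O., Sidford, A. and Sohoni, N. (2020). Near-optimal methods for minimizing star-convex functions and beyond. \emph{COLT}.

Jamshidian, M. and Jennrich, R. (1997). Acceleration of the EM algorithm by using quasi-Newton methods. \emph{J. R. Stat. Soc. B} 59.

Kassing, S. and Weissmann, S. (2024). Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak--{\L}ojasiewicz inequality. Preprint.

Keys, K., Zhou, H. and Lange, K. (2019). Proximal distance algorithms: theory and practice. \emph{J. Mach. Learn. Res.} 20.

Li, H. and Lin, Z. (2022). Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. arXiv:2201.11411.

Lion, J.-M. and Rolin, J.-P. (1997). Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier} 47.

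Maulen-Soto, R., Fadili, J. and Ochs, P. (2024). Inertial methods with viscous and Hessian driven damping for non-convex optimization. arXiv:2407.12518.

Mostowski, T. (1985). Lipschitz equisingularity. \emph{Dissertationes Math.} 243.

Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.} 27.

Ochs, P. (2018). Local convergence of the heavy-ball method and iPiano for non-convex optimization. \emph{J. Optim. Theory Appl.} 177.

Palamodov, V. (1995). On inversion of the Lagrange--Dirichlet theorem. In \emph{Dynamical Systems in Classical Mechanics}, Amer. Math. Soc. Transl.

Parusi\'nski, A. (1994). Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 27.

Polson, N. and Sokolov, V. (2026). Fast compute for ML optimization. arXiv:2602.14280.

Roulet, V. and d'Aspremont, A. (2020). Sharpness, restart, and acceleration. \emph{SIAM J. Optim.} 30.

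Shi, B., Du, S., Jordan, M. and Su, W. (2022). Understanding the acceleration phenomenon via high-resolution differential equations. \emph{Math. Program.} 195.

Themelis, A., Stella, L. and Patrinos, P. (2018). Forward-backward envelope for the sum of two nonconvex functions. \emph{SIAM J. Optim.} 28.

Varadhan, R. and Roland, C. (2008). Simple and globally convergent methods for accelerating the convergence of any EM algorithm. \emph{Scand. J. Stat.} 35.

Wang, J.-K. and Wibisono, A. (2023). Continuized acceleration for quasar convex functions in non-convex optimization. \emph{ICLR}.

Wang, Q. (2026). Expectation-maximization as a spectrally governed relaxation flow. arXiv:2605.07818.

Zhou, D. (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

Zhou, H., Alexander, D. and Lange, K. (2011). A quasi-Newton acceleration for high-dimensional optimization algorithms. \emph{Stat. Comput.} 21.
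\par}

\section{Appendix}

Positive constants $c$ and $C$ may change from line to line. They never depend on $j$.

\subsection{Proof of Lemma \ref{lem:merit}}

In case (S), tangency gives $q(y)=\nabla_xg(y\mid y)$, while $\nabla_xg(F(y)\mid y)=0$. Expanding this gradient gives \eqref{M3}. Expanding $g(\cdot\mid y)$ about $F(y)$ shows that $g(y\mid y)-g(F(y)\mid y)$ is at least $c\|G\|^2$ and equals $\frac12\|G\|_y^2+O(\|G\|^3)$. This gives \eqref{M1}. Inequalities \eqref{M2} and \eqref{M4} hold because $\nabla f$ is locally Lipschitz.

In case (P), both partial gradients of $D$ vanish on the diagonal. Differentiating along the diagonal shows that the mixed second derivative there is $-B$. On compact sets, therefore,
\[
D(x,y)=\tfrac12\|x-y\|_y^2+O(\|x-y\|^3),\qquad \nabla_yD(x,y)=-B(y)(x-y)+O(\|x-y\|^2),
\]
and $D(x,y)\ge c\|x-y\|^2$. Since $f(F(y))=e(y)-D(F(y),y)$, we obtain \eqref{M1} and \eqref{M3}. The inequality $e(x)\le f(F(y))+D(F(y),x)$ gives \eqref{M2}. The inequality $e(y)\le f(x)+D(x,y)$ gives \eqref{M4} and $e\le f$. Applying \eqref{M2} in both directions shows that $e$ is locally Lipschitz.

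Finally, for $y$ in a block, the minimum defining $e(y)$ can be restricted to a fixed bounded subanalytic part of the graph of $f$. So $e$ is subanalytic under A2. \qed

\subsection{Proof of Theorem \ref{th:field}}

We say \emph{definable} for globally subanalytic. The restriction of $e$ to a block is definable, and so is the graph of $\partial^+e$ over a block. We use three published facts.

\begin{itemize}
\item[(F1)] (van den Dries and Miller, 1996.) Definable sets are closed under first-order formulas, and definable families of nonempty sets have definable selections. A definable subset of $\R$ is a finite union of points and intervals. A definable function $\phi$ on $(0,\delta_1)$ either vanishes near $0$, or is $C^1$ near $0$ with $\phi(\delta)\sim b\delta^r$ and $\delta\phi'(\delta)/\phi(\delta)\to r$ for some $b\ne0$ and rational $r$.

\item[(F2)] If $\phi(u,t)$ is definable and $t$ is real, there is $A\ge1$ with the following property. For each $u$ there is a set $\Sigma_u$ of at most $A$ points, outside which $\phi(u,\cdot)$ is $C^1$ and
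\[
\operatorname{dist}(t,\Sigma_u)\,|\partial_t\phi(u,t)|\le A|\phi(u,t)| .
\]
This follows from the preparation theorem (Parusi\'nski, 1994; Lion and Rolin, 1997). On each of finitely many cells, that theorem writes $\phi=b(u)|t-\tau(u)|^rU$. Here $U$ is an analytic function, nonvanishing on a neighborhood of a compact set containing its arguments, and each argument is a function of $u$ times a rational power of $|t-\tau(u)|$. Differentiate in $t$, and let $\Sigma_u$ consist of the centers $\tau(u)$ and the endpoints of the cells.

\item[(F3)] (Fefferman and Shvartsman, 2018, Theorem 1.1.) Assign a nonempty compact convex set $\Gamma(y)\subset\R^p$ to each point $y$ of a metric space. Suppose that on every subset of at most $N=2^p$ points there is an $L$-Lipschitz selection of $\Gamma$. Then there is a $C_pL$-Lipschitz selection on the whole space, where $C_p$ depends only on $p$.
\end{itemize}

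We also use a chain rule. If a curve $y(t)$ and the function $e(y(t))$ are both differentiable at $t$, then
\begin{equation}\label{eq:chain}
\frac{d}{dt}e(y(t))=\ip{q}{y'(t)}\qquad\text{for every } q\in\partial^+e(y(t)).
\end{equation}
To see this, apply the definition of $\partial^+e$ to increments of both signs.

By (F3), it is enough to construct $X$ on $N$ points at a time. The idea is to let the worst $N$ points move along curves and to use their velocities as the values of $X$.

\paragraph{Part (i).}
Given $L\ge1$ and $\mu,\delta>0$, call a tuple $(y_1,\dots,y_N)\in K^N$ \emph{bad} if there are no vectors $X_1,\dots,X_N$ satisfying all of the following:
\begin{itemize}
\item $\|X_i\|\le\mu$ and $\|X_i-X_l\|\le L\|y_i-y_l\|$;
\item $X_i=0$ if $y_i=x^\circ$;
\item $\ip{q}{X_i}\ge\min\{e(y_i)-t,\,L(e(y_i)-t)\}$ for all $q\in\partial^+e(y_i)$, if $|e(y_i)-t|\le\delta$.
\end{itemize}
Badness is a definable condition. Choose a tuple $y_i(L,\mu,\delta)$ definably so that it is bad whenever a bad tuple exists.

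Apply (F2), with parameter $(L,\mu)$ and variable $\delta$, to the coordinates of $y_i-y_l$ and to $e(y_i)-t$. We obtain a constant $A$, \emph{independent of $(L,\mu)$}, such that each of these functions satisfies $|\delta\phi'|\le A|\phi|$ for all small $\delta$. Now fix $L=2A$.

We claim that for each $\mu>0$ there is no bad tuple once $\delta$ is small. Otherwise, by (F1), the chosen tuple is bad for all small $\delta$. Put
\[
X_i=2\delta\,\frac{\partial y_i}{\partial\delta}.
\]
By (F1), each of the conditions $y_i=x^\circ$ and $|e(y_i)-t|\le\delta$ either holds for all small $\delta$ or fails for all small $\delta$. We check the three requirements.

Since $y_i$ is bounded, (F1) gives $X_i\to0$. The choice of $A$ gives $\|X_i-X_l\|\le L\|y_i-y_l\|$. If $y_i=x^\circ$ for small $\delta$, then $X_i=0$. Lastly, suppose that $\phi=e(y_i)-t$ satisfies $|\phi|\le\delta$. By \eqref{eq:chain}, $\ip{q}{X_i}=2\delta\phi'$. If $\phi$ vanishes near $0$, the requirement holds. If not, its exponent $r$ is at least $1$, so $2\delta\phi'/\phi\in[1,L]$ for small $\delta$, and the requirement holds again. Hence the tuple is not bad, which proves the claim.

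Let $\mu(\delta)$ be the infimum of those $\mu$ for which no bad tuple exists. This function is definable for small $\delta$ and tends to $0$. By (F1), $\mu(\delta)<\delta^\kappa$ for some $\kappa>0$ and all $\delta\le\delta_0$.

For such $\delta$, let $\Gamma(y)$ be the set of vectors of norm at most $\delta^\kappa$ that meet the second and third requirements at $y$. These sets are nonempty, compact and convex, and they have $L$-Lipschitz selections on any $N$ points. Apply (F3) and enlarge $L$. Enlarging $L$ only weakens the third requirement.

\paragraph{Part (ii).}
Call $r\in(0,1]$ \emph{feasible} for $(a,t)$ if every tuple in $K^N$ admits vectors with $\|X_i\|\le1$, $\|X_i-X_l\|\le\|y_i-y_l\|$, and
\[
\ip{q}{X_i}\ge r\quad\text{whenever } |e_a(y_i)-t|\le r,\ q\in\partial^+e_a(y_i).
\]
Any positive number smaller than a feasible one is feasible. Let $r(a,t)$ be the supremum of the feasible numbers, or $0$ if there are none. For a parameter $\eta>0$, put $\bar r=\max\{2r(a,t),\eta\}$. If $\bar r\le1$, then $\bar r$ is infeasible. Choose a tuple $y_i(a,\eta,t)$ definably so that it witnesses this whenever $\bar r\le1$.

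Apply (F2), with parameter $(a,\eta)$, to the coordinates of $y_i$ and $y_i-y_l$ and to $e_a(y_i)-t$. This gives a constant $A$ and a set $\Sigma$ of bounded cardinality, with both bounds independent of $(a,\eta)$. Put $R=1+\max_K\|y\|$. For $d=\min\{1,\operatorname{dist}(t,\Sigma)\}>0$, set
\[
X_i=\frac{d}{AR}\,\frac{\partial y_i}{\partial t}.
\]
These vectors satisfy the two norm conditions. If $|e_a(y_i)-t|\le\bar r$, then \eqref{eq:chain} and (F2) give $\ip{q}{X_i}\ge(d-A\bar r)/(AR)$. If we had $\bar r\le d/(2AR)$, this would be at least $\bar r$, contradicting the choice of the tuple. So $\bar r>d/(2AR)$.

Now take $\eta=\epsilon/(2AR)$. For $d\ge\epsilon$ we get $2r(a,t)>d/(2AR)$, so $d/(4AR)$ is feasible. Apply (F3) and multiply the resulting field by $4AR$. \qed

\subsection{Estimates for one step}

Fix a block $K$, and let $j$ be large. A step is \emph{inside $K$} if $K$ contains $x^+$ and the closed ball of radius $\rho$ about $x$. Note that $\|w\|\le\rho$. We regard a plain step as a step with $w=0$, and write $G=G(y)$, $q=q(y)$ and $\sigma=1-s$. For steps inside $K$, \eqref{M1}, \eqref{M3} and \eqref{M4} give
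\begin{equation}\label{eq:sand}
f(x^+)+c\|G\|^2\le e(y)\le f(x)+C\|w\|(\|G\|+\|w\|).
\end{equation}

Put $\lambda=j^{3/2}/n$, so that $\lambda=o(\rho)$, $\rho=o(\gamma)$ and $\gamma=o(1)$. For a small constant $c_1>0$, fixed in the next lemma, define
\[
\xi=e(y)-f(x)-\sigma\ip{q}{w}-c_1\frac{\ip{q}{w}^2}{\|w\|^2},
\]
with $\xi=0$ if $w=0$.

\begin{lemma}\label{lem:step}
Let $X:K\to\R^p$ be $L$-Lipschitz with $\|X\|\le\ell\le L$, and put $V=f(x)+\|w+\lambda X(x)\|_x^2$. For $j$ larger than a constant depending only on $L$ and the constants of Lemma \ref{lem:merit}, every momentum step inside $K$ satisfies
\begin{equation}\label{eq:one}
V^+\le V+\xi-\lambda\sigma\ip{q}{X(y)}-c\gamma\|w\|^2-c\|G\|^2+C\gamma\lambda^2\ell^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $r_1>0$ so that \eqref{M1} gives $f(x^+)\le e(y)-\frac38\|G\|_y^2$ when $\|G\|\le r_1$.

Suppose first that $\|G\|>r_1$. The last term of $\xi$ is at most $Cc_1\|G\|^2$ in size. All other terms in \eqref{eq:one} that involve $w$, $w^+$ or $\lambda$ are $O(\rho)$. So \eqref{eq:one} follows from \eqref{M1} when $c_1$ and $c$ are small and $j$ is large.

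Now let $\|G\|\le r_1$. Write $Q(v,x')=\|v+\lambda X(x')\|_{x'}^2$ and $u=\lambda X(y)$. For $\|v\|\le\rho$, the Lipschitz bounds on $B$ and $X$ give
\[
|Q(v,x')-Q(v,x'')|\le C\rho\,\|x'-x''\|\,(\|v\|+\lambda\ell).
\]
Since $\|y-x\|\le\|w\|$ and $\|w^+\|\le\|w\|+\|G\|$, the two changes of base point satisfy
\[
[Q(w,y)-Q(w,x)]+[Q(w^+,x^+)-Q(w^+,y)]\le C\rho\,(\|w\|^2+\|G\|^2+\lambda^2\ell^2).
\]
By \eqref{M3}, the change from $w$ to $z$ satisfies
\begin{align*}
Q(z,y)-Q(w,y)&=\sigma\ip{B(y)G}{w+u}+\tfrac14\sigma^2\|G\|_y^2\\
&\le-\sigma\ip{q}{w}-\sigma\ip{q}{u}+\tfrac14\|G\|_y^2+C\rho\|G\|^2 .
\end{align*}
Finally, $w^+=\beta z$ with $0\le\beta\le1-\gamma$, and
\[
Q(\beta z,y)-Q(z,y)\le-(1-\beta)\big[\tfrac12\|z\|_y^2-2\|u\|_y^2\big].
\]
If $\beta<1-\gamma$, then $\|z\|>\rho$ while $\|u\|=o(\rho)$, so the bracket is positive. In either case we may replace $1-\beta$ by $\gamma$. This difference is therefore at most $-c\gamma\|w\|^2+C\gamma\|G\|^2+C\gamma\lambda^2\ell^2$.

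Add these three bounds to $f(x^+)\le e(y)-\frac38\|G\|_y^2$. The surplus $\frac18\|G\|_y^2$ covers the last term of $\xi$ and the terms that are $o(1)\|G\|^2$. Since $\rho=o(\gamma)$, \eqref{eq:one} follows.
\end{proof}

\begin{lemma}\label{lem:mgf}
There is $\theta_0>0$ such that, if the ball of radius $\rho$ about $x$ lies in $K$, then $E\exp(\xi/\Theta)\le1$ for every positive $\Theta\ge\|w\|^2/\theta_0$. The expectation is over $s$.
\end{lemma}

\begin{proof}
We may assume $w\ne0$. By Jensen's inequality it suffices to take $\Theta=\|w\|^2/\theta_0$. Put
\[
\phi(s)=\frac{e(x+sw)-f(x)}{\|w\|^2},\qquad \alpha(s)=\frac{\ip{q(x+sw)}{w}}{\|w\|^2},
\]
so that $\xi/\|w\|^2=\phi-(1-s)\alpha-c_1\alpha^2$. The function $\phi$ is Lipschitz, and $\phi'=\alpha$ almost everywhere by \eqref{eq:chain}. By \eqref{M4}, $\phi(s)\le s\alpha(s)_++Cs^2$. Applying \eqref{M2} at two points gives $\alpha(s)\ge\alpha(s')-2C$ for $s<s'$.

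Let $A$ be large, and let $s_0$ be the supremum of $\{0\}\cup\{s\in[0,1]:\alpha(s)>A\}$. For $s<s_0$ we have $\alpha\ge A-2C$, and hence
\[
\xi/\|w\|^2\le\alpha+C-c_1\alpha^2\le-2(A+C).
\]
If $s_0=1$, we are done. Otherwise $\alpha\le A$ on $(s_0,1]$, and continuity gives $\phi(s_0)\le s_0(A+C)$.

Choose $\theta_0\le c_1$ so small that $b=\theta_0(A+C)\le1/4$. The inequality $\exp(t-t^2)\le1+t$, valid for $t\ge-1/2$, shows that on $(s_0,1]$
\[
\exp(\xi/\Theta)\le\exp(\theta_0\phi)\,\big[1-\theta_0(1-s)\alpha\big]=-\frac{d}{ds}\big[(1-s)\exp(\theta_0\phi)\big]
\]
almost everywhere. Integrating,
\[
E\exp(\xi/\Theta)\le s_0\exp(-2b)+(1-s_0)\exp(bs_0)\le s_0(1-\tfrac32b)+(1-s_0)(1+\tfrac32bs_0)\le1.\qedhere
\]
\end{proof}

Index the states of the momentum phase of epoch $j$ by $i=0,\dots,n$. Set $\xi_i=0$ if the ball of radius $\rho$ about the $i$th state is not contained in $K$. Divide the phase into consecutive \emph{windows} of $n'=\lfloor n/j^{5/4}\rfloor$ steps, ignoring any remainder. Let $\mathcal E_j$ be the event that
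\begin{equation}\label{eq:event}
\sum_{i=l}^{l'-1}\xi_i\le Cj^5/n^2\quad\text{for all } 0\le l<l'\le n,\qquad \sum_{i\in W}\sigma_i\ge n'/3\quad\text{for every window } W .
\end{equation}
By Lemma \ref{lem:mgf} with $\Theta=\rho^2/\theta_0$, the process $\exp(\sum_{i\ge l}\xi_i/\Theta)$ is a nonnegative supermartingale. By the maximal inequality, it exceeds $n^3$ with probability at most $n^{-3}$. A union bound over $l$, together with Hoeffding's inequality for the windows, gives
\[
P(\mathcal E_j)\ge1-1/n
\]
for large $j$, conditionally on the past. On $\mathcal E_j$ we also have $\sum_i\sigma_i\ge n/4$.

Write $H=f(x)+\|w\|_x^2$. On $\mathcal E_j$, Lemma \ref{lem:step} with $X=0$ shows that for steps inside $K$,
\begin{equation}\label{eq:mono}
H_{l'}\le H_l+Cj^5/n^2-c\sum_{i=l}^{l'-1}\|G_i\|^2\qquad(l<l').
\end{equation}

\subsection{Proof of Theorem \ref{th:rate}}

On a bounded run, all late steps are inside some block $K$. There are countably many blocks, so we may fix $K$. By the Borel--Cantelli lemma we may assume that $\mathcal E_j$ holds for all large $j$.

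By \eqref{eq:sand}, $f(x^+)\le f(x)+C\rho^2-c\|G\|^2$. The sum of $n\rho^2$ over epochs is finite, and $f$ is bounded below on $K$. The resets of the monotone variant only lower $f$. It follows that $f(x_k)\to f^\ast$, $G(y_k)\to0$ and $e(y_k)\to f^\ast$.

Let $\bar x$ be a cluster point. Passing to the limit in $f(x_k)\le g(x\mid y_k)$ shows that $f(\bar x)\le g(x\mid\bar x)$ for every $x$, so $\bar x$ is stationary. Hence $f(\bar x)=e(\bar x)=f^\ast$. Passing to the limit in \eqref{M2} gives $0\in\partial^+e(\bar x)$.

Subtract $f^\ast$ from $f$ and $e$, so that $f^\ast=0$. Take $X$ from Theorem \ref{th:field}(i) with $t=0$ and $\delta=\delta_0\le1$, and put $\psi(t)=\min\{t,Lt\}$. For all late steps, $\ip{q}{X(y)}\ge\psi(e(y))$. Moreover
\[
e(y)\ge f(x^+)\ge V^+-C(\|w\|^2+\|G\|^2+\lambda^2\ell^2).
\]
The function $\psi$ is increasing and $L$-Lipschitz, and $\lambda=o(\gamma)$. Therefore \eqref{eq:one} yields
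\begin{equation}\label{eq:contract}
V^++\lambda\sigma\,\psi(V^+)\le V+\xi+C\gamma\lambda^2\ell^2 .
\end{equation}

Fix an index $l'\ge1$ with $V_{l'}>0$. Let $l\ge0$ be the smallest index such that $V_i>0$ for $l<i\le l'$. Then $l=0$ or $V_l\le0$. Put $P_i=\prod_{h=i}^{l'-1}(1+\lambda\sigma_h)^{-1}$. Iterating \eqref{eq:contract} gives
\[
V_{l'}\le P_lV_l+\sum_{i=l}^{l'-1}P_i\xi_i+Cn\gamma\lambda^2 .
\]
The weights $P_i$ are nondecreasing in $i$ and lie in $[0,1]$. So $\sum_iP_i\xi_i$ is a nonnegative combination of the tail sums of the $\xi_i$, with total weight at most one, and \eqref{eq:event} bounds it. Since $n\gamma\lambda^2=j^6/n^2$,
\begin{equation}\label{eq:phase}
V_{l'}\le P_0\,(V_0)_++Cj^6/n^2 .
\end{equation}
This also holds trivially when $V_{l'}\le0$.

For $l'=n$ we have $P_0\le\exp(-\lambda n/8)=\exp(-j^{3/2}/8)$, which is smaller than any fixed power of $1/n$ for large $j$. Thus $f\le Cj^6/n^2$ at the end of the momentum phase. The plain phase and any reset preserve this bound. The next epoch then starts with $V_0\le Cj^6/n^2$, and \eqref{eq:phase} bounds $f$ throughout that epoch.

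For the lower bound, take any iterate $x_k$ of epoch $j$ and apply \eqref{eq:mono} in this and every later epoch. This gives
\[
0=f^\ast\le f(x_k)+C\rho^2+C\sum_{h\ge j}h^54^{-h}\le f(x_k)+Cj^5/n^2 .
\]
In epoch $j$, $k$ is comparable to $n$, so the first assertion follows. For the second, \eqref{eq:sand} shows that the sum of $\|G\|^2$ over the $n$ plain steps is at most $Cj^6/n^2$. \qed

\subsection{Proof of Theorem \ref{th:sharp}}

In the monotone variant, the values at the starts of the epochs decrease to $f^\ast$, and every iterate has a value at least that of the next start. So $f(x_k)\ge f^\ast$. If instead all cluster points are local minimizers, then $f\ge f^\ast$ on a neighborhood of the cluster set, which contains all late iterates.

The argument below requires $f^\ast$ to be deterministic. Consider the values of $e$ at points of $K$ with $0\in\partial^+e$. By Theorem \ref{th:field}(i), each real number has a punctured right neighborhood free of such values, so there are countably many of them. The set of strict local minimizers of $f$ is also countable. We may therefore fix $K$, $f^\ast$ and, in parts (ii) and (iii), $x^\ast$. Again normalize $f^\ast=0$.

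On the runs considered, $f\ge0$ at all late iterates. Then \eqref{eq:sand} gives
\begin{equation}\label{eq:H}
\|w\|^2+\|G\|^2\le CH,\qquad 0\le e(y)\le CH .
\end{equation}
By Theorem \ref{th:rate} and the speed limit, $H=O(n^{-b})$ throughout epoch $j$, for every $b<2$.

\paragraph{Improving the exponent.}
Fix deterministic $L$-Lipschitz fields $X_j$ with $\|X_j\|\le\ell=n^{-\nu}$, where $\nu>0$. Consider runs on which $\ip{q}{X_j(y)}\ge e(y)$ at every momentum step of every late epoch $j$. We claim that almost surely on such runs, throughout epoch $j$,
\begin{equation}\label{eq:boot}
H=O\big(j^Cn^{-2-2\nu}\big).
\end{equation}

Put $\varpi=n\gamma\lambda^2\ell^2=j^6n^{-2-2\nu}$ and $Y=V+\varpi$. When $f(x)\ge0$, $Y$ is comparable to $H+\varpi$. In particular $Y\ge c\|w\|^2$. Inequality \eqref{eq:contract} holds by the same derivation as before, and gives
\begin{equation}\label{eq:Y}
Y^++\lambda\sigma V^+\le Y+\xi+C\varpi/n\le Y\exp(\xi/Y+C/n).
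\end{equation}
Let $\zeta_i=\xi_i/Y_i$ if $f\ge0$ at the $i$th state and its ball of radius $\rho$ lies in $K$. Let $\zeta_i=0$ otherwise. By Lemma \ref{lem:mgf}, $\exp(c\sum_i\zeta_i)$ is a supermartingale for some $c>0$.

Let $\tau$ be the first index with $V_\tau\le\varpi$. Apply the maximal inequality from time $0$ and from the stopping time $\tau$. Except with probability $2j^{-2}$, all partial sums of the $\zeta_i$ that start at either time are at most $C\log j$. By the Borel--Cantelli lemma this holds for all large $j$. Then \eqref{eq:Y} gives
\[
Y_i\le j^CY_0\quad\text{for all } i,\qquad Y_i\le j^C\varpi\quad\text{for } i\ge\tau .
\]

Suppose that $V_i>\varpi$ for all $i\le n$. Then the left side of \eqref{eq:Y} is at least $Y^+(1+\lambda\sigma/2)$ at every step. Hence $Y_n\le j^C\exp(-\lambda n/16)<\varpi$, a contradiction. So $\tau\le n$, and the epoch ends with $f\le j^C\varpi$. The bound $Y_i\le j^CY_0$ in the next epoch now proves \eqref{eq:boot}.

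\paragraph{Part (i).}
Take $X_j$ from Theorem \ref{th:field}(i) with $\delta=1/n$. By \eqref{eq:H}, $0\le e(y)\le\delta$ at all late steps. So \eqref{eq:boot} holds with $\nu=\kappa$, which gives the rate.

A step has length at most $\|w\|+\|G\|\le C\sqrt H$. The path length of epoch $j$ is thus $O(j^Cn^{-\kappa})$, which is summable. A reset returns to a point of the epoch just completed. Hence $x_k$ converges, and its limit is stationary by Theorem \ref{th:rate}.

\paragraph{Part (ii).}
Suppose $H=O(n^{-b'})$, and let $0<b<b'$. Take the field of Theorem \ref{th:field}(i) with $\delta=n^{-b}$ and $x^\circ=x^\ast$. At all late anchors, $0\le e(y)\le\delta$, and the growth condition gives
\[
\|X(y)\|\le L\|y-x^\ast\|\le CH^{1/m}\le n^{-b/m}.
\]
Let $X_j$ be the projection of $X$ onto the ball of radius $n^{-b/m}$. It is still $L$-Lipschitz, and it agrees with $X$ at these anchors. By \eqref{eq:boot}, $H=O(n^{-b''})$ for every $b''<2+2b/m$.

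The iteration $b\mapsto2+2b/m$ increases to its fixed point $2m/(m-2)$. Any smaller exponent is therefore reached in finitely many applications of this argument. Only countably many choices of $b$ and $m$ are needed, since we may decrease $b$ and increase $m$ slightly to rational values.

\paragraph{Part (iii).}
Use $X=0$ and $\varpi=\exp(-n)$ in the argument above. Lemma \ref{lem:step} gives $Y^+\le Y+\xi$, so throughout the momentum phase $f\le j^C(f_0+\exp(-n))$, where $f_0$ is the starting value.

For a late plain step, use the field with $\delta=\delta_0$ and $x^\circ=x^\ast$. By quadratic growth,
\[
f(x^+)\le e(x)\le\ip{q}{X(x)}\le C\|G\|\,\|x-x^\ast\|\le C\|G\|\sqrt{f(x)} .
\]
Also $c\|G\|^2\le f(x)-f(x^+)$. Thus $f(x^+)^2\le Cf(x)\,[f(x)-f(x^+)]$, which forces $f(x^+)\le r_2f(x)$ for a constant $r_2<1$. Each late epoch therefore ends with $f\le j^Cr_2^n$, and the linear rate follows. \qed

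\subsection{Proof of Theorem \ref{th:uniform}}

Choose a block $K$ containing a neighborhood of $K_0$. Assume that $\mathcal E_j$ holds and that the momentum phase stays in $K_0$, so all its steps are inside $K$. Every constant below is independent of $a$ and of the starting point.

Put $\epsilon=j^6/n^2$. Take $L$ and $\Sigma$ from Theorem \ref{th:field}(ii), and define
\[
d(t)=\min\{1,\operatorname{dist}(t,\Sigma)\},\qquad \Delta(t)=\max\{d(t),\epsilon\},\qquad \iota=\frac1{2L}.
\]
Both $\rho^2$ and the error term in \eqref{eq:mono} are $o(\epsilon)$. After the first step, $H$ lies in a fixed bounded interval, because $e(x^+)\le f(x^+)\le e(y)$. We discard the first window.

Call a window \emph{productive} if it starts with $H=t$ and ends with $H\le t-\iota\Delta(t)$. By \eqref{eq:mono}, all later windows then start with $H\le t-\iota\Delta(t)/2$. So the intervals $(t-\iota\Delta(t)/2,\,t]$ attached to the productive windows are disjoint. Each has mass at least $\iota/3$ under the measure $dt/\Delta(t)$, since $\Delta$ is $1$-Lipschitz. The total mass of a fixed bounded interval is at most $C\log(1/\epsilon)\le Cj$, since $\Sigma$ has at most $L$ points.

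Hence at most $Cj$ windows are productive. There are at least $j^{5/4}-2$ windows, so for large $j$ one of them, $W$, is not productive. Let $t$ be its starting level, and write $\Delta=\Delta(t)$. By \eqref{eq:mono},
\begin{equation}\label{eq:window}
t-\iota\Delta-o(\epsilon)\le H_i\le t+o(\epsilon)\quad\text{throughout } W,\qquad \sum_{i\in W}\|G_i\|^2\le C\Delta .
\end{equation}
Together with \eqref{eq:sand}, this shows that $|e(y)-t|\le\iota\Delta+o(\Delta)\le\Delta/L$ at every anchor of $W$.

Suppose $d(t)\ge\epsilon$, so that $\Delta=d(t)$. Theorem \ref{th:field}(ii) then provides a field with $\ip{q}{X(y)}\ge\Delta$ at all these anchors. Sum \eqref{eq:one} over $W$, using \eqref{eq:event} and the estimates $|V-H|\le C\rho^2$ and $n'\gamma\lambda^2=o(\epsilon)$. We find that $H$ falls over $W$ by at least
\[
\lambda n'\Delta/3-o(\epsilon).
\]
Since $\lambda n'\sim j^{1/4}\to\infty$, the window is productive, which is a contradiction.

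Therefore $\Delta=\epsilon$, and \eqref{eq:window} gives
\[
\min_{i\in W}\|G_i\|^2\le C\epsilon/n'\le Cj^8/n^3 .
\]
As $P(\mathcal E_j)\ge1-2^{-j}$, the theorem follows. \qed

\end{document}
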